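# Greedy Matroid Upgrading with Shared Elements: Fairness Doubles the Effect of Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiagent matroid upgrading, a coordinator lowers the costs of $k$ elements so as to minimize a sum of convex functions of the agents' minimum basis costs. Ma, Peng, Xu, Xu and Zhang proved that greedy upgrading is optimal when every element belongs to a single agent. We ask what greedy guarantees when an element may belong to up to $d$ agents.

Let $\lambda_m=1-(1-1/m)^m$. For linear objectives, which measure efficiency, greedy obtains a $\lambda_d$ fraction of the optimal saving, and this is tight. For convex objectives, which also express fairness, its worst-case ratio lies between $\lambda_{2d}$ and $\lambda_{2d-2}$. Greedy therefore beats $1-1/e$ by about $1/(2ed)$ in the first case and by about $1/(4ed)$ in the second. The guarantees do not depend on the quota or on the number of agents, and they extend to sums of concave functions of gross substitutes valuations.

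## 1 Introduction

A coordinator who can improve only a few parts of a system has to weigh the total benefit against the way it is spread among users. Ma et al. [14] model this task with matroids. Each element $e$ of a ground set $E$ has a default cost $\hat c(e)$ and an upgraded cost $\check c(e)\le \hat c(e)$. Agent $i\in[n]$ has a matroid $\mathcal M_i$ on a set $E_i\subseteq E$. When the set $S$ is upgraded, the agent pays the minimum cost $\delta_i(S)$ of a basis of $\mathcal M_i$. The problem is
$$
\min_{S\subseteq E,\ |S|\le k}\ \mathrm{obj}(S)=\sum_{i\in[n]}F_i\big(\delta_i(S)\big),
$$
where each $F_i$ is non-decreasing and convex. Linear functions give the weighted total cost. Other convex functions favor the agents who pay the most.

The main theorem of [14] says that greedy upgrading is optimal for both kinds of objective, provided that the sets $E_i$ are disjoint. In this paper the sets may overlap. The *degree* $\deg(e)$ of an element is the number of agents $i$ with $e\in E_i$, and we assume that all degrees are at most $d$. We ask:

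> *How does greedy's guarantee decay with $d$, and is it still the same for fair objectives as for efficient ones?*

We measure a solution by its *saving* $f(S)=\mathrm{obj}(\emptyset)-\mathrm{obj}(S)$. Greedy has no multiplicative guarantee for the remaining cost: already with two agents, the optimal cost can be zero while greedy's is positive (Section 6).

### 1.1 Applications

**Shared infrastructure.** Several operators each maintain a spanning tree of their own network, and some physical links appear in more than one network. Upgrading such a link helps every operator that uses it. The number of operators may be large even though each link serves only a few.

**Public facilities and committees.** An agent with a rank-one matroid is a client who uses the best open facility, and $d$ bounds the number of clients that one facility can serve. An agent with a free matroid is a voter who benefits from every approved candidate that is elected. There the convex function models diminishing returns, and $d$ bounds the number of distinct ballots approving one candidate.

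### 1.2 Our Contributions

The saving is monotone and submodular, so greedy obtains a $\lambda_k$ fraction of the optimum [17], where
$$
\lambda_m:=1-\Big(1-\frac1m\Big)^m=1-\frac1e+\frac1{2em}+O(m^{-2}).
$$
This bound tends to $1-1/e$ as the quota grows. We replace the quota by the degree. The *ratio* of greedy on a class of instances is the infimum of its saving divided by the optimal saving, taken over all instances in the class and all ways of breaking ties.

**Main Theorem.** *Consider instances in which all degrees are at most $d$, where $d\ge2$.*

1. *If every $F_i$ is linear, the ratio of greedy is exactly $\lambda_d$.*
2. *If the $F_i$ are arbitrary non-decreasing convex functions, the ratio is at least $\lambda_{2d}$ and at most $\lambda_{2d-2}$. For $d=2$ it is at most $\lambda_3=19/27$.*

*The upper bounds hold already for graphic matroids.*

| $d$ | linear objectives | convex objectives |
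|---|---|---|
| 2 | $3/4$ | between $0.683$ and $0.704$ |
| 3 | $0.703\ldots$ | between $0.665$ and $0.684$ |
| 5 | $0.672\ldots$ | between $0.651$ and $0.657$ |
| large | $1-\frac1e+\frac1{2ed}+O(d^{-2})$ | $1-\frac1e+\frac1{4ed}+O(d^{-2})$ |

Thus greedy's ratio is strictly worse for convex objectives for every $d\ge2$. The theorem does not give the exact convex ratio for fixed $d$, but it determines that ratio up to $O(d^{-2})$.

The linear case rests on an exchange property: for each agent, a greedy element interferes with only one element of the optimum. This fails under convex functions. A single upgrade can bring an agent to a cost at which arbitrarily many optimal elements become worthless to it. Our main step shows that each additional interference is paid for by a decrease in the number of optimal elements that the agent still needs. These numbers initially sum to at most $dk$, which accounts for the second $d$. The decreases can occur at any time, so a global argument is needed to turn this count into a ratio.

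**Connection to submodular maximization.** The proofs apply to any sum of concave functions of gross substitutes valuations in which each item occurs in at most $d$ summands (Section 7.3). To our knowledge, even the bound $\lambda_d$ for greedy on weighted maximum coverage with sets of size at most $d$ has not been recorded.

### 1.3 Other Related Works

For a single agent, upgrading amounts to finding a cheapest basis with a bounded number of elements of one color. Gabow and Tarjan [10] solved this by a sequence of swaps. An agent's saving is an M$^\natural$-concave function, equivalently a gross substitutes valuation [16], and Lemma 2.1 below is a standard fact of that theory. Two agents with linear objectives can be handled exactly by valuated matroid intersection [15]. Our upper bounds concern greedy, not all efficient algorithms.

Other improvements on $1-1/e$ assume small curvature [5] or closeness to a single M$^\natural$-concave function [19]. For maximum coverage, Ageev and Sviridenko [1] obtain $\lambda_p$ by LP rounding when every *point* lies in at most $p$ sets, which is the transpose of our condition. Caragiannis and Monaco [4] treat unweighted sets of size three by packing and local search. Bienkowski et al. [2] construct nested solutions within a factor $1.373$ of the optimum for monotone submodular functions, without a polynomial time bound.

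Charging at most $d$ optimal elements to each greedy element is the classical idea behind greedy bounds for $d$ matroid constraints [9, 12, 13]. We use it in the linear case. Our tight linear instance adapts the usual bad example for greedy coverage [11, 17]. The convex case does not reduce to the linear one by approximating each summand, since even budget-additive functions have no constant-factor approximation by gross substitutes [6]. A similar passage from about $d$ to about $2d$ occurs in LP bounds for hypergraph matching when unequal demands are allowed [18].

### 1.4 Paper Organization

Section 2 sets up the model. Section 3 presents the algorithm and derives both guarantees from two key lemmas, which are proved in Sections 4 and 5. Section 6 gives the bad instances, and Section 7 gives extensions.

## 2 Preliminaries

- **Input:** matroids $\mathcal M_i$ on sets $E_i$ with union $E$; costs $\hat c\ge\check c\ge0$; a quota $1\le k\le|E|$; and non-decreasing convex functions $F_i$.
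- **Output:** a set $S\subseteq E$ with $|S|\le k$.
- **Objective:** maximize the saving $f(S)$.

We write $S+e$ and $S-e$ for adding and removing an element. For a set function $g$, let $g(A\mid S)=g(S\cup A)-g(S)$. Define
$$
g_i(S)=\delta_i(\emptyset)-\delta_i(S),\qquad
\varphi_i(x)=F_i(\delta_i(\emptyset))-F_i(\delta_i(\emptyset)-x),\qquad
h_i=\varphi_i\circ g_i .
$$
Then $f=\sum_i h_i$. Each $\varphi_i$ is non-decreasing and concave with $\varphi_i(0)=0$, and $g_i(S)$ depends only on $S\cap E_i$.

We use symmetric basis exchange [3]: if $B,B'$ are bases and $a\in B\setminus B'$, then there is $b\in B'\setminus B$ such that $B-a+b$ and $B'+a-b$ are both bases.

**Lemma 2.1 (Exchange Property).** *Each $g=g_i$ is non-decreasing and submodular. Moreover, for every $S\subseteq E$, every non-empty $A\subseteq E$ and every $e\in E$, some $o\in A$ satisfies*
$$
g(A\mid S)\ \le\ g(o\mid S)+g(A-o\mid S+e). \tag{X}
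$$

*Proof.* Monotonicity is clear. Replace each element of $\mathcal M_i$ by two parallel copies, a default one and an upgraded one, with the corresponding costs. Then $\delta_i(X)$ is the least cost of a basis whose upgraded copies all come from $X$. Let $B_X$ be such a cheapest basis. We claim that for $e\in X\setminus Y$, either
$$
g(X)+g(Y)\le g(X-e)+g(Y+e), \tag{1}
$$
or some $o\in Y\setminus X$ satisfies
$$
g(X)+g(Y)\le g(X-e+o)+g(Y+e-o). \tag{2}
$$
If $B_X$ avoids the upgraded copy of $e$, then (1) holds. Otherwise, exchange that copy symmetrically with some $b\in B_Y\setminus B_X$. This preserves the total cost of the two bases. If $b$ is the upgraded copy of some $o\in Y\setminus X$, the new bases prove (2). In every other case they prove (1).

Taking $Y\subseteq X-e$ rules out (2) and gives submodularity.

We turn to (X). If $e\in A$, take $o=e$. If $e\in S$, any $o$ works by submodularity. Otherwise apply the claim to $X=S+e$ and $Y=S\cup A$. Inequality (2) is then exactly (X). Inequality (1) says that $g(A\mid S)\le g(A\mid S+e)$, and in that case any $o$ works by submodularity. ∎

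The increment $\varphi_i(x+a)-\varphi_i(x)$ is non-decreasing in $a\ge0$ and non-increasing in $x$. Hence $h_i$ and $f$ are also non-decreasing and submodular. If $F_i$ is linear, then $h_i$ is a non-negative multiple of $g_i$ and satisfies (X).

## 3 The Greedy Algorithm

The algorithm of [14] chooses only among elements of the agents' cheapest bases under $\check c$. With shared elements, this restriction has to be dropped. Suppose that each of $d$ agents has a rank-one matroid on a private element with costs $(\hat c,\check c)=(1,0)$ and a common element with costs $(1,\varepsilon)$. For $k=1$ and $F_i(x)=x$, the restricted rule saves $1$, whereas the common element saves $d(1-\varepsilon)$.

> **Algorithm 1: Greedy Upgrading**
>
> 1. Set $S_0=\emptyset$.
> 2. For $t=1,\dots,k$, choose $e_t\in E\setminus S_{t-1}$ minimizing $\mathrm{obj}(S_{t-1}+e_t)$, and set $S_t=S_{t-1}+e_t$.
> 3. Return $S_k$.

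Fix an optimal set $O$. By monotonicity we may assume $|O|=k$.

**Theorem 3.1.** *If every $F_i$ is linear, then $f(S_k)\ge\lambda_d f(O)$.*

**Theorem 3.2.** *For all non-decreasing convex $F_i$, we have $f(S_k)\ge\lambda_{2d}f(O)$.*

Let $\gamma_t=f(e_t\mid S_{t-1})$ be the gain in step $t$, and let $u_t=f(O)-f(S_t)$ be the remaining gap. The greedy rule and submodularity give
$$
f(e\mid S_{t-1})\le\gamma_t\quad\text{for all }e\in E,\qquad \gamma_1\ge\dots\ge\gamma_k\ge0. \tag{3}
$$
The classical analysis uses the inequality $u_t\le k\gamma_{t+1}$. Our two key lemmas bound $u_t$ in terms of later, and therefore smaller, gains.

**Lemma 3.3 (Batch Property).** *Suppose that every $h_i$ satisfies (X) and that $k=d\ell$ for an integer $\ell$. Then for $0\le t\le k-\ell$,*
$$
u_t\le d\,(\gamma_{t+1}+\dots+\gamma_{t+\ell}).
$$

**Lemma 3.4 (Window Property).** *Let $m$ be an integer with*
$$
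mk\ \ge\ \sum_{e\in S_k}\deg(e)+\sum_{o\in O}\deg(o).
$$
*There are integers $0=y_0<y_1<\dots<y_k=mk$ with the following property. Define $v(y)=\gamma_t$ for $y\in[y_{t-1},y_t)$, and $v(y)=0$ for $y\ge mk$. Then*
$$
u_t\ \le\ \int_{y_t}^{y_t+k}v(y)\,dy\qquad\text{for }0\le t<k.
$$

We first deduce the theorems. The lemmas are proved in Section 5.

**Proof of Theorem 3.1.** Suppose that $k=d\ell$. Lemma 3.3 gives $u_{t+\ell}\le(1-1/d)u_t$. Applying this $d$ times gives $u_k\le(1-1/d)^du_0$, as required.

For general $k$, take $d$ disjoint copies of the instance, with quota $dk$. The degrees do not change. By (3) and submodularity, choosing all copies of $e_1$, then all copies of $e_2$, and so on, is a valid greedy run. It saves $d\,f(S_k)$, while the copies of $O$ save $d\,f(O)$. The first case now applies. ∎

**Proof of Theorem 3.2.** Apply Lemma 3.4 with $m=2d$. If $\gamma_k=0$, then $f(O\mid S_{k-1})=0$ and greedy is optimal. So assume $\gamma_k>0$ and $u_k>0$.

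Let $V(y)=\int_y^{y+k}v$. This function is continuous, piecewise linear and non-increasing, with $-V'(y)=v(y)-v(y+k)$. Since $V(0)\ge u_0>0=V(mk)$, there is $a\in[0,mk)$ with $V(a)=u_0$. Put $w_t=\min\{u_0,V(y_t)\}$. Then $w_0=u_0$, $w_k=0$, and $w_t\ge u_t$ for $t<k$.

We have $k=\sum_{t=1}^k(u_{t-1}-u_t)/\gamma_t$. Summing by parts and using $1/\gamma_{t+1}\ge1/\gamma_t$ gives
$$
\begin{aligned}
k+\frac{u_k}{\gamma_k}
&=\frac{u_0}{\gamma_1}+\sum_{t=1}^{k-1}u_t\Big(\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\Big)\\
&\le\frac{w_0}{\gamma_1}+\sum_{t=1}^{k-1}w_t\Big(\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\Big)\\
&=\sum_{t=1}^k\frac{w_{t-1}-w_t}{\gamma_t}
=\int_a^{mk}\Big(1-\frac{v(y+k)}{v(y)}\Big)dy .
\end{aligned} \tag{4}
$$
The last equality holds because $\min\{u_0,V\}$ is constant on $[0,a]$ and equals $V$ on $[a,mk]$. The integrand is at most $1$, so $a+k<mk$.

We split the integral into progressions with difference $k$. Fix $y\in[a,a+k)$, and let $r$ be the number of points $y,y+k,y+2k,\dots$ below $mk$. Then $1\le r\le m$. Put $b_j=v(y+jk)$ for $0\le j<r$, and put $b_r=u_k/k$. Let $G(y)$ be the sum of the integrand over these $r$ points. The last summand equals $1$, and $b_{r-1}\ge\gamma_k$. Therefore
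$$
G(y)-\frac{u_k}{k\gamma_k}\ \le\ \sum_{j=0}^{r-1}\Big(1-\frac{b_{j+1}}{b_j}\Big)\ \le\ m-m\Big(\frac{u_k}{k\,v(y)}\Big)^{1/m}. \tag{5}
$$
The second step is the AM–GM inequality, applied to the $r$ ratios together with $m-r$ ones.

Average (5) over $y\in[a,a+k)$. By (4), the left side has average at least $1$. The average of $k\,v(y)$ is $V(a)=u_0$, and $x\mapsto x^{-1/m}$ is convex. Jensen's inequality thus gives
$$
1\le m-m\,(u_k/u_0)^{1/m},
$$
which is $u_k\le(1-1/m)^mu_0$. ∎

## 4 Single Agent Analysis

This section follows one agent through the greedy run.

**Definition 4.1 (Need).** The *need* of agent $i$ after step $t$ is
$$
\nu_i(t)=\min\big\{|A| : A\subseteq O\cap E_i,\ g_i(S_t\cup A)\ge g_i(O)\big\}.
$$

The need is non-increasing in $t$, and $\nu_i(0)\le|O\cap E_i|$. The next lemma bounds the agent's gap by marginal values of optimal elements, each measured just before some future step. It also shows that few of them have to be measured early.

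**Lemma 4.2 (Labeling).** *For every agent $i$ and every $0\le t<k$, there are a set $A\subseteq O\cap E_i$ of size $\nu_i(t)$ and labels $\tau:A\to\{t+1,\dots,k\}$ such that*

1. $h_i(O)-h_i(S_t)\le\sum_{o\in A}h_i(o\mid S_{\tau(o)-1})$;
2. *for $t<s<k$, at most $|(S_s\setminus S_t)\cap E_i|+\nu_i(t)-\nu_i(s)$ elements have label at most $s$.*

*Proof.* We drop the index $i$ from $g,h,\varphi,\nu$, and write $W=g(O)$ and $x_s=g(S_s)$. If $\nu(t)=0$, then $h(S_t)\ge h(O)$ and $A=\emptyset$ works. So assume $x_t<W$, and let $A$ attain the minimum defining $\nu(t)$.

Start with $B=A$. For each $s=t+1,\dots,k-1$ in turn, if $e_s\in E_i$ and $B\ne\emptyset$, do the following.

- Remove from $B$ an element provided by (X) for the triple $(S_{s-1},B,e_s)$.
- Then, while $B\neq\emptyset$ and $g(S_s\cup B)\ge W$, remove an arbitrary element from $B$.

Elements removed in step $s$ receive label $s$. In step $k$, remove all remaining elements and give them label $k$. Let $B_s$ be the set after step $s$, with $B_t=A$, and let
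$$
D_s=\sum_{o:\ \tau(o)\le s}g(o\mid S_{\tau(o)-1}).
$$

We establish two invariants. The first is
$$
x_t+D_s+g(B_s\mid S_s)\ge W\qquad\text{for }t\le s\le k. \tag{6}
$$
For $s=t$ this is the choice of $A$. For the induction it suffices to show that $g(B_{s-1}\mid S_{s-1})\le D_s-D_{s-1}+g(B_s\mid S_s)$. If nothing is removed, then $e_s\notin E_i$ or $B_{s-1}=\emptyset$, and equality holds. If $s=k$, the inequality follows from submodularity. Otherwise (X) accounts for the first removal. Each further removal of an element $o$ lowers $g(B\mid S_s)$ by at most $g(o\mid S_s)\le g(o\mid S_{s-1})$. This proves (6).

The second invariant is
$$
x_t+D_s\ge x_s\qquad\text{whenever }B_s\ne\emptyset. \tag{7}
$$
It holds for $s=t$, and a step $s<k$ with $e_s\notin E_i$ changes neither side. If $e_s\in E_i$ and $B_s\ne\emptyset$, then the loop stopped because $x_s+g(B_s\mid S_s)<W$. Together with (6), this gives (7).

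*Part 1.* List $A$ as $o_1,\dots,o_p$ in order of removal, and put $a_j=g(o_j\mid S_{\tau(o_j)-1})$. Define
$$
z_j=\min\{W,\ x_t+a_1+\dots+a_j\}.
$$
Then $z_0=x_t$, and $z_p=W$ by (6) with $s=k$. It therefore suffices to show that, for $s=\tau(o_j)$,
$$
\varphi(z_j)-\varphi(z_{j-1})\ \le\ \varphi(x_{s-1}+a_j)-\varphi(x_{s-1})\ =\ h(o_j\mid S_{s-1}).
$$
If $z_{j-1}=W$, the left side is zero. Otherwise, since $o_j\in B_{s-1}$, invariant (7) gives $z_{j-1}\ge x_t+D_{s-1}\ge x_{s-1}$. Also $0\le z_j-z_{j-1}\le a_j$. The inequality follows because $\varphi$ is concave and non-decreasing.

*Part 2.* Put $c_s=|(S_s\setminus S_t)\cap E_i|$. Exactly $\nu(t)-|B_s|$ elements have label at most $s$, so we must show that $|B_s|\ge\nu(s)-c_s$ for $s<k$. Equality holds at $s=t$. For a later step there are three cases.

- If no element is removed, the inequality persists because $\nu(s)-c_s$ is non-increasing.
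- If one element is removed, it persists because $c_s=c_{s-1}+1$ and $\nu(s)\le\nu(s-1)$.
- If at least two are removed, then $g(S_s\cup B)\ge W$ held just before the last removal. Hence $|B_s|+1\ge\nu(s)$ by Definition 4.1. Since $c_s\ge1$, the inequality follows. ∎

## 5 Multiple Agent Analysis

### 5.1 Linear Functions

**Proof of Lemma 3.3.** Let $A\subseteq E$ have at least $d$ elements, and consider a step $s$. For each agent $i$ with $e_s\in E_i$, take the element of $A$ that (X) provides for $h_i$ and the triple $(S_{s-1},A,e_s)$. Extend these elements to a set $Q\subseteq A$ of size exactly $d$. Every agent then satisfies
$$
h_i(A\mid S_{s-1})\le\sum_{o\in Q}h_i(o\mid S_{s-1})+h_i(A\setminus Q\mid S_s).
$$
If $e_s\in E_i$, this is (X) followed by submodularity. If $e_s\notin E_i$, it is submodularity alone. Summing over the agents and using (3), we get
$$
f(A\mid S_{s-1})\le d\gamma_s+f(A\setminus Q\mid S_s).
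$$
Start with $A=O$ and apply this for $s=t+1,\dots,t+\ell$, replacing $A$ by $A\setminus Q$ each time. At the end $A$ is empty. Since $u_t\le f(O\mid S_t)$, the lemma follows. ∎

### 5.2 General Functions

**Proof of Lemma 3.4.** Let $N(t)=\sum_i\nu_i(t)$ be the total need, so that $N(0)\le\sum_{o\in O}\deg(o)$. Define
$$
y_t=\sum_{s\le t}\deg(e_s)+N(0)-N(t)\quad\text{for }0\le t<k,\qquad y_k=mk.
$$
All degrees are positive and $N$ is non-increasing. Hence $0=y_0<\dots<y_{k-1}$, and
$$
y_t+N(t)<mk\qquad\text{for }t<k. \tag{8}
$$
In particular, $y_{k-1}<y_k$.

Fix $t<k$, and take $(A_i,\tau_i)$ from Lemma 4.2 for every agent. Let $A=\bigcup_iA_i\subseteq O$, so that $|A|\le\min\{k,N(t)\}$. For $o\in A$, let $\tau(o)$ be the smallest label that $o$ receives from any agent. Part 1 of Lemma 4.2, the monotonicity and submodularity of each $h_i$, and (3) give
$$
u_t\ \le\ \sum_i\sum_{o\in A_i}h_i(o\mid S_{\tau_i(o)-1})\ \le\ \sum_{o\in A}f(o\mid S_{\tau(o)-1})\ \le\ \sum_{o\in A}\gamma_{\tau(o)}. \tag{9}
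$$
Summing part 2 over the agents shows that, for $t<s<k$, at most $y_s-y_t$ elements of $A$ have $\tau(o)\le s$.

Sort $A$ by label, and suppose that the $j$-th element has label $s$. Then $y_t+j\le y_s$. For $s<k$ this is the bound just obtained, and for $s=k$ it follows from $j\le N(t)$ and (8). Hence $v\ge\gamma_s$ on $[y_t+j-1,\ y_t+j)$. Since $|A|\le k$, these disjoint unit intervals lie in $[y_t,y_t+k)$. So the right side of (9) is at most $\int_{y_t}^{y_t+k}v$. ∎

## 6 Bad Instances for Greedy

In the instances below, each agent's matroid is the graphic matroid of a path whose links are *bundles* of parallel edges. A bundle of *height* $a$ consists of some named elements and one private edge with $\hat c=\check c=a$. The named elements have default cost at least $a$. The saving on the bundle is therefore the largest value of $a-\check c(e)$ over its upgraded elements, or zero if there are none.

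**Proposition 6.1.** *For every $d\ge2$, there is an instance with $d$ agents and $F_i(x)=x$ on which greedy can obtain exactly a $\lambda_d$ fraction of the optimal saving.*

*Proof.* Let $k=d$ and $q=1-1/d$. Put $a_t=q^{t-1}/d$ for $t<d$ and $a_d=q^{d-1}$, so that $\sum_{s\ge t}a_s=q^{t-1}$. The named elements are $o_1,\dots,o_d$ and $e_1,\dots,e_{d-1}$, all with costs $(1,0)$.

For each $(j,t)\in[d]^2$, create a bundle of height $a_t$ containing $o_j$ and, if $t<d$, also $e_t$. Give it to agent $j+t \bmod d$. Each named element occurs once in each agent's graph.

After $e_1,\dots,e_{t-1}$ have been chosen, every $o_j$ has gain $q^{t-1}$, and every remaining $e_s$ has gain $q^{s-1}$. Greedy may therefore choose $e_1,\dots,e_{d-1},o_1$, saving $\sum_{t=1}^dq^{t-1}=d\lambda_d$. The set $\{o_1,\dots,o_d\}$ saves $d$ and leaves cost zero. ∎

Raising each $\check c(o_j)$ to a small $\varepsilon>0$ forces greedy to begin with $e_1,\dots,e_{d-1}$. For $d=2$, the unique optimal sets of sizes one and two are then $\{e_1\}$ and $\{o_1,o_2\}$. So the nestedness property of [14] fails as soon as two agents share elements.

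For convex objectives, we say that agent $i$ has *cap* $b$ if $F_i(x)=\max\{0,\ x-(\delta_i(\emptyset)-b)\}$. This function charges the excess of the agent's cost over a target, and it gives $h_i=\min\{b,g_i\}$. Adding a bridge of fixed cost to each graph can make all targets equal. The next two constructions therefore also work with one common function $F$.

**Proposition 6.2.** *For every $d\ge2$, there is an instance with degrees at most $d$ and convex $F_i$ on which greedy can obtain exactly a $\lambda_{2d-2}$ fraction of the optimal saving.*

*Proof.* Let $k=2d-2$, $q=1-1/k$ and $a_t=q^{t-1}/k$. The named elements are $o_1,\dots,o_k$ and $e_1,\dots,e_k$, all with costs $(1,0)$. Let $H_t$ be the set of $j\in[k]$ with the same parity as $t$, so that $|H_t|=d-1$. Every bundle contains one named element, and we call its height the *value* of that element to the agent. There are two kinds of agents.

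- For each $t\in[k]$, a *step agent* values each $o_j$ with $j\in H_t$ at $a_t$, and values $e_t$ at $(d-1)a_t$. Its cap is $(d-1)a_t$.
- For each $j\in[k]$, an *element agent* values $o_j$ at $p_j=1-\sum_{t:\,j\in H_t}a_t$, and values each $e_t$ with $j\notin H_t$ at $a_t$. Its cap is $p_j$.

Every named element has degree $d$. Since $\sum_ta_t<1$, the elements $e_t$ alone never bring an element agent to its cap.

Suppose that $e_1,\dots,e_{t-1}$ have been chosen. Each remaining $e_s$ has gain $2(d-1)a_s=q^{s-1}$. Each chosen $e_s$ has lowered the gain of every $o_j$ by exactly $a_s$. This happens through the step agent if $j\in H_s$, and through the element agent otherwise. So every $o_j$ has gain $1-\sum_{s<t}a_s=q^{t-1}$.

Greedy may therefore choose $e_1,\dots,e_k$, saving $k\lambda_k$. The set $\{o_1,\dots,o_k\}$ brings every agent to its cap and saves $k$. ∎

**Proposition 6.3.** *There is an instance with degrees at most $2$ and convex $F_i$ on which greedy can obtain exactly $19/27$ of the optimal saving.*

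*Proof.* Let $k=3$. The named elements $o_1,o_2,o_3,e_1,e_2$ have default cost $9$ and upgraded costs $3,2,0,0,0$, respectively. There are three agents.

| agent | bundles and their heights | cap |
|---|---|---|
| 1 | $\{o_1,e_1\}$: 6, $\{o_2\}$: 9 | 10 |
| 2 | $\{o_2,e_2\}$: 4, $\{o_1\}$: 9 | 8 |
| 3 | $\{o_3\}$: 9, $\{e_1\}$: 3, $\{e_2\}$: 2 | 9 |

Initially $o_1,o_2,o_3,e_1$ have gain $9$, and $e_2$ has gain $6$. After $e_1$ is chosen, every remaining named element has gain $6$. After $e_2$ is also chosen, every remaining named element has gain $4$. Greedy may thus save $19$, while $\{o_1,o_2,o_3\}$ reaches all caps and saves $27$. ∎

Theorems 3.1 and 3.2 and these three propositions prove the Main Theorem.

## 7 Further Extensions

### 7.1 A Few Widely Shared Elements

A network may contain a few backbone links that almost every agent uses. These affect the guarantee only through an average.

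**Theorem 7.1.** *Let $\bar d$ be the average of the $k$ largest degrees. For all non-decreasing convex $F_i$, we have $f(S_k)\ge\lambda_{\lceil2\bar d\rceil}f(O)$.*

*Proof.* Lemma 3.4 applies with $m=\lceil2\bar d\rceil$, and the proof of Theorem 3.2 uses nothing else about $m$. ∎

### 7.2 Unit Savings

The passage from $d$ to $2d$ requires upgrades of unequal value as well as convexity.

**Theorem 7.2.** *Suppose that all costs are integers and that $\hat c(e)-\check c(e)\le1$ for every $e$. Then the ratio of greedy is exactly $\lambda_d$, even when the $F_i$ are arbitrary non-decreasing convex functions.*

*Proof.* All marginal values of $g=g_i$ lie in $\{0,1\}$. We show that $h=h_i$ satisfies (X), after which the proof of Theorem 3.1 applies.

If $g(e\mid S)=0$, then $h(\cdot\mid S+e)=h(\cdot\mid S)$ and any $o$ works. If $g(A\mid S)=0$, there is nothing to prove. Otherwise $g(e\mid S)=1$, and some element of $A$ has marginal value $1$ at $S$. We may assume that the element $o$ provided by (X) for $g$ has $g(o\mid S)=1$. Indeed, if it does not, then $g(A\mid S)\le g(A\mid S+e)$, and every element of $A$ satisfies (X).

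Now (X) reads $g(S\cup A)\le g((S+e)\cup(A-o))$, and $h(o\mid S)=h(e\mid S)$. Hence
$$
h(o\mid S)+h(A-o\mid S+e)=h\big((S+e)\cup(A-o)\big)-h(S)\ \ge\ h(A\mid S).
$$

For tightness, make each bundle in Proposition 6.1 a separate agent. Delete its private edge and set $F(x)=ax$, where $a$ was its height. The saving function and the degrees of the named elements are unchanged. ∎

### 7.3 Beyond Matroid Upgrading

The guarantees use only Lemma 2.1 and the fact that $g_i(S)$ depends only on $S\cap E_i$. The alternative (1)–(2) is the defining exchange axiom of M$^\natural$-concave set functions, which are exactly the gross substitutes valuations [8, 16]. This gives the following statement.

**Corollary 7.3.** *Let $f(S)=\sum_i\varphi_i(g_i(S\cap E_i))$. Suppose that each $g_i$ is a non-decreasing gross substitutes valuation with $g_i(\emptyset)=0$, and that each $\varphi_i$ is non-decreasing and concave with $\varphi_i(0)=0$. If every item lies in at most $d$ of the sets $E_i$, then greedy is a $\lambda_{2d}$-approximation for maximizing $f$ under a cardinality constraint. It is a $\lambda_d$-approximation if, for each $i$, either $\varphi_i$ is linear or $g_i$ has marginal values in $\{0,1\}$.*

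The bound $\lambda_d$ covers:

- weighted maximum coverage with sets of size at most $d$;
- facility location in which each facility serves at most $d$ clients;
- sequential Thiele rules with concave scores, when each candidate is approved by at most $d$ distinct ballots.

The bound $\lambda_{2d}$ covers sums of budget-additive functions, and more generally sums of concave functions of non-negative linear features, with at most $d$ non-zero features per item. Without a bound on $d$, beating $1-1/e$ by a constant is NP-hard already for maximum coverage [7].

## 8 Conclusion

For disjoint agents, greedy upgrading serves efficient and fair objectives equally well. Once elements are shared, the two separate. Degree $d$ gives the ratio $\lambda_d$ for linear objectives, while convex objectives behave like linear ones of degree between $2d-2$ and $2d$.

The exact convex ratio for fixed $d$ remains open. For $d=2$ it lies between $175/256$ and $19/27$. It would also be interesting to know whether some other efficiently computable upgrade order achieves $\lambda_d$ for a given convex objective and all quotas at once.
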